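# Sharp Bounds for Saddle Points of the Ratio-Cut Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far Freivalds's factor-2 guarantee for locally minimal ratio cuts extends to the other critical points of his nondifferentiable problem. Node weights are positive, edge capacities are nonnegative, and the Morse index is defined by the homology of the descent directions. We show that a cut of index $k$ has ratio at most $2C/(\beta_1\beta_2)$ for every partition of the nodes into $k+2$ classes, where $C$ is the capacity of the partition and $\beta_1,\beta_2$ are its two smallest class weights. The constant 2 is best possible for every $k$. Compared with the ratio of a partition into $m\ge2$ classes of equal weight, the worst-case factor is infinite for $m\le k+1$, equals $(k+1)(k+2)$ for $m=k+2$, and tends to $k+2$ as $m$ grows. For $k\ge1$, no constant factor holds against any fixed variational eigenvalue.

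## 1 Introduction

Minimum ratio-cut is a basic model of graph partitioning and is NP-hard [10]. One way to attack it is to minimize a quotient of two piecewise linear functions whose global minimum is the optimal ratio. Numerical methods for such a quotient generally reach only a critical point, so it matters how large the value at a critical point can be.

Freivalds [7] gave a strong answer for his formulation: every strict local minimum is within a factor of 2 of the optimum. His proof reduces the claim to four nodes and checks it by symbolic computation. It does not cover saddle points or local minima with more than two distinct coordinates.

Closely related quotients were later studied under the name of the graph 1-Laplacian [8, 4]. Bresson, Laurent, Uminsky and von Brecht [3] characterized the local minima of the Cheeger quotient. Chang, Shao and Zhang [5] compared its variational eigenvalues with multiway Cheeger constants. Zhang [12] described its homological critical values by order complexes and showed that they need not be variational. For the $p$-Laplacian with $p>2$, Deidda, Segala and Putti [6] expressed the Morse index through a linearized eigenproblem. We know of no earlier bound on the value of an arbitrary saddle point of these piecewise linear quotients in terms of its index and the partitions of the graph.

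In this paper we prove such bounds for Freivalds's problem and construct examples that match them. A point of index $k$ with $s$ distinct coordinates is controlled by the partitions into $k+s$ or more classes (Theorems 1 and 2). The case $k=0$, $s=2$ is Freivalds's theorem for positive node weights, here proved by hand. Our examples (Theorem 3) have $s=2$ and weighted edges. They show that fewer classes give no bound, that the constant in Theorem 2 is optimal, and that the constant in Theorem 1 is asymptotically optimal.

Reading the index from the lower link of a vertex is standard piecewise linear Morse theory [1], applied to the 1-Laplacian in [12]. Deleting vertices of a complex one at a time is also standard [2], and our counting step is a weighted Turán argument in the spirit of [11]. The new ingredient is a recursion that converts homology of the descent directions into a partition of the nodes.

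## 2 Problem Formulation

The graph has node set $V$, node weights $d_i>0$ and capacities $c_{ij}=c_{ji}\ge0$. We write $S'$ for the complement of a set $S$, and use notation such as $d(S)=\sum_{i\in S}d_i$ and $c(S,T)=\sum_{i\in S,j\in T}c_{ij}$. The *demand* of a set of node pairs is the sum of $d_id_j$ over these pairs. A cut $(A,A')$ has ratio $c(A,A')/(d(A)d(A'))$.

Let $P=\{V_1,\dots,V_m\}$ be a partition of $V$ into nonempty *classes* of weights $\beta_I=d(V_I)$. Its capacity $C(P)$ is the total capacity between different classes. Its ratio is $R(P)=C(P)/\sum_{I<J}\beta_I\beta_J$.

Up to scaling, the problem of [7] is
$$\min F(x)=\sum_{i<j}c_{ij}|x_i-x_j|\quad\text{subject to}\quad H(x)=\sum_{i<j}d_id_j|x_i-x_j|=1,\quad \sum_i x_i=0. \tag{1}$$
Put $R(x)=F(x)/H(x)$ for nonconstant $x$. The *levels* of $x$ are the maximal node sets on which $x$ is constant. We identify a cut $(A,A')$ with the feasible vector that has levels $A,A'$ and is larger on $A$. Its value is the ratio of the cut.

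Homology is reduced and taken over a fixed field. The group $\tilde H_{-1}$ is nonzero exactly for the empty space.

**Definition 1.** *The descent cone $\mathcal D(x)$ of a feasible $x$ consists of all $z\in\mathbb R^V$ such that $R(x+tz)<R(x)$ for every sufficiently small $t>0$. The point $x$ has index $k\ge0$ if $\tilde H_{k-1}(\mathcal D(x))\ne0$.*

At a nondegenerate critical point of a smooth function, this definition gives the usual Morse index. In our problem, index 0 means a local minimum, strict or not. Index 1 means that the descent cone is disconnected, as at a mountain pass. A point may have several indices, and the bounds below hold for each of them.

## 3 The Index as a Number of Parts

We need a class of local problems that is closed under contracting and splitting.

**Definition 2.** *A system consists of a nonempty finite set $N$, real weights $w_{ij}=w_{ji}$ on its pairs, and real numbers $b_i$ with $b(N)=0$. Put*
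$$f(S)=w(S,N\setminus S)+b(S),\qquad \hat f(z)=\sum_{i<j}w_{ij}|z_i-z_j|+\sum_i b_iz_i .$$
*Its complex $\Delta$ has the sets with $f(S)<0$ as vertices and their chains under inclusion as faces. The system has order $r\ge1$ if $\tilde H_{r-2}(\Delta)\ne0$.*

We use two elementary facts. The first is the formula for the homology of a join,
$$\tilde H_h(X*Y)=\bigoplus_{i+j=h-1}\tilde H_i(X)\otimes\tilde H_j(Y). \tag{2}$$

For the second, let a continuous function on a Euclidean space decrease at a rate bounded away from zero along a fixed direction. Then the set where it is negative has no reduced homology. Indeed, translation in that direction maps this set into itself and eventually carries any compact set into it.

Let $x$ be feasible, with value $\lambda$ and levels $Z_1,\dots,Z_s$. Define
$$w_{ij}=c_{ij}-\lambda d_id_j,\qquad b_i=\sum_{j\ne i}w_{ij}\operatorname{sign}(x_i-x_j). \tag{3}$$

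**Lemma 1.** *For every system, $\{\hat f<0\}$ is homotopy equivalent to $\Delta$. The point $x$ has index $k$ if and only if $b(Z_l)=0$ for all $l$ and the systems obtained by restricting (3) to the levels have orders with sum $k+s$.*

*Proof.* Modulo constants, each vector on $N$ is uniquely a positive combination of the indicators of a chain of nonempty proper subsets. The value of $\hat f$ is the same combination of the values of $f$. Shrinking to zero the coefficients of the sets with $f\ge0$ deforms $\{\hat f<0\}$ onto the cone over $\Delta$ without its apex. This proves the first statement. For systems on disjoint sets, the same deformation shows that $\{\sum_l\hat f_l<0\}$ is homotopy equivalent to the join of their complexes.

For small $z$ we have $(F-\lambda H)(x+z)=\sum_l\hat f_l(z|_{Z_l})$, where $\hat f_l$ is formed from (3) on $Z_l$. Hence $\mathcal D(x)=\{\sum_l\hat f_l<0\}$. If some $b(Z_l)\ne0$, the sum decreases at a constant rate along one of $\pm\mathbf 1_{Z_l}$, and $\mathcal D(x)$ has no reduced homology. Otherwise $\mathcal D(x)\simeq\Delta_1*\dots*\Delta_s$. By (2), this join has homology in degree $k-1$ exactly when there are orders $r_l$ with $\sum_l(r_l-2)+s-1=k-1$. □

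For a cut $(A,A')$, the vertices of the two complexes correspond to the subsets and the supersets of $A$ with smaller ratio. So the cuts of index 0 are exactly the locally minimal cuts of [7].

**Lemma 2.** *Suppose a system has order $r$. Then $|b_i|\le\sum_{j\ne i}|w_{ij}|$ for every $i$. If all $w_{ij}$ are negative, then $r=|N|$.*

*Proof.* If the inequality fails, $\hat f$ decreases at a rate bounded away from zero along one of $\pm\mathbf 1_{\{i\}}$. Then $\Delta$ has no reduced homology.

Now let all weights be negative, and work modulo constants. The function $\hat f$ is concave, so $K=\{\hat f\ge0\}$ is a convex cone. If $K=\{0\}$, its complement has the homotopy type of $S^{|N|-2}$, and $r=|N|$.

Otherwise take $0\ne z_0\in K$. Since $\hat f(z_0)+\hat f(-z_0)<0$, we have $-z_0\notin K$. Also, if $(1-t)z-tz_0\in K$ with $0\le t<1$, then $z\in K$. Thus the complement of $K$ is star-shaped about $-z_0$, which is impossible for a system that has an order. □

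Call a system *generic* if its pair weights and all but one of the $b_i$ are linearly independent over $\mathbb Q$. It does not matter which $b_i$ is omitted. In a generic system, distinct nonempty proper sets have distinct values of $f$.

Fix distinct $u,v\in N$. We define two operations.

- *Contraction* identifies $u$ and $v$. It adds their values of $b$, adds their weights to each other node, and discards $w_{uv}$.
- *Splitting* uses a set $S$ with $f(S)<0$ that contains exactly one of $u,v$. Let $\tilde w$ be $w$ with $w_{uv}$ increased by $-f(S)$. We form systems on $S$ and on $S'=N\setminus S$, with the restricted weights $w$ and with
$$\tilde b_i=b_i+\tilde w(i,S')\quad(i\in S),\qquad \tilde b_j=b_j-\tilde w(j,S)\quad(j\in S'). \tag{4}$$

Note that $\tilde b(S)=\tilde b(S')=0$. Both operations preserve genericity; for splitting, omit $\tilde b_u$ and $\tilde b_v$.

**Lemma 3.** *Let a generic system have order $r$, and let $u\ne v$. Either the contraction has order $r$, or some splitting gives two systems with orders that add up to $r$.*

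*Proof.* Delete from $\Delta$ the vertices that separate $u$ from $v$, one at a time, in decreasing order of $f$. What remains is the complex of the contraction. If its $\tilde H_{r-2}$ is zero, then this group vanished at the deletion of some vertex $S$. By the exact sequence of that deletion, the link of $S$ at that moment has $\tilde H_{r-3}\ne0$.

Let $\tilde f$ be the set function of $(N,\tilde w,b)$. Then $\tilde f(S)=0$, and the other vertices present at that moment are exactly the sets with $\tilde f<0$. The two split systems have the set functions $T\mapsto\tilde f(T)$ for $T\subseteq S$ and $T\mapsto\tilde f(S\cup T)$ for $T\subseteq S'$. So the link is the join of their complexes, and (2) gives the claim. □

**Lemma 4.** *A generic system of order $r$ has a partition into $r$ nonempty parts, each of which has nonnegative total pair weight and is connected by pairs of nonnegative weight.*

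*Proof.* We use induction on $|N|$. If all weights are negative, Lemma 2 lets us take the singletons. Otherwise apply Lemma 3 to a pair with $w_{uv}\ge0$.

After a splitting, take the union of the two partitions. After a contraction, replace the merged node by $u$ and $v$. This adds $w_{uv}$ to the weight of their part. The part stays connected, since $w_{ju}+w_{jv}\ge0$ implies that one of the two terms is nonnegative. □

For a partition $Q$, we write $i\sim j$ when $i$ and $j$ lie in the same part.

**Lemma 5.** *Let a system have order $r$, let $P$ be a partition of $N$, and let $L$ be empty or a class of $P$. There is a partition $Q$ of $N$ into $r$ nonempty parts such that*
$$\sum_{\substack{i<j,\ i\sim j\\ i,j\text{ in different classes of }P}}w_{ij}\ \ge\ 0, \tag{5}$$
$$|b(L)|\ \le\sum_{i\in L,\ j\notin L,\ i\sim j}w_{ij}\ +\sum_{i\in L,\ j\notin L,\ i\not\sim j}|w_{ij}|. \tag{6}$$

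*Proof.* Adding a small positive number to all weights preserves $\Delta$ and makes $f$ nonzero on all nonempty proper sets. A further small perturbation makes the system generic. There are finitely many partitions $Q$, and (5) and (6) are closed conditions. It therefore suffices to treat generic systems, which we do by induction on $|N|$.

If some class has at least two nodes, choose $u,v$ in that class. If all classes are singletons, choose $u,v\notin L$ with $w_{uv}\ge0$, provided such a pair exists. Apply Lemma 3 to the chosen pair.

*Contraction.* The merged node stays in the common class in the first case, and is a singleton class in the second. Take $Q$ by induction and undo the contraction. The left side of (5) is unchanged in the first case and grows by $w_{uv}$ in the second. In (6), only the last sum can change, and by the triangle inequality it cannot decrease.

*Splitting.* Restrict $P$ and $L$ to $S$ and to $S'$, and take the union of the two resulting partitions. The two inequalities (5) add. Since $L$ does not separate $u$ from $v$, (4) gives
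$$b(L)=\tilde b(L\cap S)+\tilde b(L\cap S')-w(L\cap S,S'\setminus L)+w(L\cap S',S\setminus L).$$
The pairs in the last two terms join different parts, so (6) follows.

*No pair can be chosen.* Then all classes are singletons and all weights outside $L$ are negative. Take $Q$ from Lemma 4, so that (5) holds. If $L$ is empty, (6) is trivial. If $L=\{i\}$, every pair of nonnegative weight contains $i$, so connectivity gives $w_{ij}\ge0$ for all $j\sim i$. The right side of (6) is then $\sum_{j\ne i}|w_{ij}|$, and Lemma 2 applies. □

## 4 The Bounds

Let $X_1,\dots,X_m$ be disjoint nonempty node sets, and let $\mathcal E$ be a set of pairs that join different sets. Choose independent representatives $\xi_I\in X_I$ with probabilities proportional to $d$. Then
$$\sum_{\{i,j\}\in\mathcal E}d_id_j=\mathbb E\sum_{I<J:\ \{\xi_I,\xi_J\}\in\mathcal E}d(X_I)\,d(X_J). \tag{7}$$
In particular, if every choice of representatives contains a pair of $\mathcal E$, then the demand of $\mathcal E$ is at least $\min_{I\ne J}d(X_I)d(X_J)$. We call this the *pigeonhole bound*. It holds trivially if some $X_I$ is empty.

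For weights $\beta=(\beta_1,\dots,\beta_m)$, distribute the indices among at most $r$ groups and sum $\beta_I\beta_J$ over the pairs $I<J$ in a common group. Let $\tau_r(\beta)$ be the least possible sum.

**Theorem 1.** *Let a feasible $x$ have $s$ levels and index $k$, and put $r=k+s$. Every partition $P$ of $V$, with class weights $\beta$, satisfies*
$$C(P)\ \ge\ F(x)\,\tau_r(\beta)\ \ge\ \frac{F(x)}2\Big(\frac{d(V)^2}{r}-\sum_I\beta_I^2\Big).$$

*Proof.* Apply Lemma 5 to each level system from Lemma 1, with the restriction of $P$ and with $L=\emptyset$. Together these give a partition $Q$ of $V$ into $r$ parts. Let $\mathcal E$ consist of the pairs that share a part but not a class. By (3) and (5), $C(P)$ is at least $F(x)$ times the demand of $\mathcal E$.

Every choice of representatives distributes the classes among the $r$ parts. By (7), the demand of $\mathcal E$ is thus at least $\tau_r(\beta)$. The last inequality is Cauchy–Schwarz applied to the group weights. □

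Theorem 1 says nothing when $P$ has exactly $r$ classes. This case contains Freivalds's theorem, and it needs (6).

**Theorem 2.** *Let a feasible $x$ have $s$ levels and index $k$. Every partition $P$ of $V$ into $r=k+s$ classes satisfies*
$$F(x)\ \le\ \frac{2\,C(P)}{\min_{I\ne J}\beta_I\beta_J}.$$

*Proof.* We may assume that $F(x)>0$ and scale the capacities so that $F(x)=1$. Put $C=C(P)$ and $\kappa=\min_{I\ne J}\beta_I\beta_J$. Suppose that $C<\kappa/2$.

Let $A$ be the highest level of $x$. Choose orders as in Lemma 1. Let $r_1\ge1$ be the order on $A$, so the orders on $A'$ add up to $r_2=r-r_1\ge1$. Number the classes so that the fractions $\alpha_I=d(V_I\cap A)/\beta_I$ are nonincreasing, and put $B=V_1\cup\dots\cup V_{r_1}$.

Call the nodes of $A\cap B$ and $A'\cap B'$ *home* nodes, and the others *guests*. Put
$$a=d(A\cap B),\quad a'=d(A'\cap B'),\quad p=d(A'\cap B),\quad q=d(A\cap B').$$
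Apply Lemma 5 on each level. There let $L$ be the set of all guests of the level, treated as one class, and divide the home nodes according to $P$. We obtain a partition $Q$ with $r_1$ parts in $A$ and $r_2$ parts in $A'$.

Among the pairs in $A$ that share a part, let $g_A$ be the demand of the home–guest pairs. Let $e_A$ be the demand of those that consist of two home nodes from different classes. Define $g_{A'}$ and $e_{A'}$ likewise, and put $g=g_A+g_{A'}$ and $e=e_A+e_{A'}$. All these pairs join different classes of $P$, so (5) gives
$$C\ge g+e. \tag{8}$$

By (3), $b(B)=\sum_{i\in B,j\in B'}w_{ij}\operatorname{sign}(x_i-x_j)$. On each level $Z$ we have $|b(B\cap Z)|=|b(L)|$, because $b(Z)=0$. Bounding $-b(B)$ by the sum of the inequalities (6) gives
$$-w(A\cap B,A'\cap B')+w(A'\cap B,A\cap B')\le\sum_{i\sim j}w_{ij}+\sum_{i\not\sim j}|w_{ij}|.$$
Both sums run over $i\in B$ and $j\in B'$ on the same side of $(A,A')$. The pairs in the first sum have demand $g$, and those in the second have demand $aq+a'p-g$. Using $w_{ij}=c_{ij}-d_id_j$ and $|w_{ij}|\le c_{ij}+d_id_j$, we get
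$$C\ \ge\ aa'-pq-aq-a'p+2g\ =\ (a-p)(a'-q)-2pq+2g. \tag{9}$$

*Step 1: the guests are light.* Put $\mu=\min_{I\le r_1}d(V_I\cap A)$ and $\mu'=\min_{I>r_1}d(V_I\cap A')$. We show that
$$p\le\mu,\qquad q\le\mu'. \tag{10}$$
Write $\alpha=\alpha_{r_1}$ and $\alpha'=\alpha_{r_1+1}$. The $r_1+1$ sets $V_I\cap A$ with $I\le r_1+1$ lie in $r_1$ parts. The $r_2+1$ sets $V_I\cap A'$ with $I\ge r_1$ lie in $r_2$ parts. The pigeonhole bound gives
$$g_A+e_A\ge\kappa\alpha\alpha',\qquad g_{A'}+e_{A'}\ge\kappa(1-\alpha)(1-\alpha').$$
The right sides add up to $\kappa/2+2\kappa(\alpha-\frac12)(\alpha'-\frac12)$. By (8), we must have $\alpha>\frac12>\alpha'$.

Suppose $p>\mu$. Then $p>\beta_I/2$ for some $I\le r_1$. Repeat the pigeonhole bound in $A'$, with $A'\cap B$ in place of $V_{r_1}\cap A'$. It gives $g_{A'}+e_{A'}\ge\kappa(1-\alpha')/2$. Since $g_A+e_A\ge\kappa\alpha'/2$, we get $C\ge\kappa/2$, a contradiction. The proof of $q\le\mu'$ is symmetric.

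*Step 2: an upper bound on $\kappa$.* Let $U\subseteq A$ and $U'\subseteq A'$ be parts whose home nodes have the least weight on their respective sides. Call these weights $y$ and $y'$. Then
$$g\ge qy+py'. \tag{11}$$
Let $\mathcal E$ consist of:

- the pairs counted in $g$ or $e$;
- the pairs formed by a home node of $U$ and a home node of $U'$;
- the pairs of guests on opposite sides of $(A,A')$.

Choose one representative from each class of $P$, and suppose that no two form a pair of $\mathcal E$. Then one side, say $A'$, contains no chosen guest. So the $r_1$ representatives from $B$ lie in $A$, one in each part. This leaves no room for a chosen guest in $A$. Hence the $r_2$ representatives from $B'$ lie in $A'$, one in each part. Now both $U$ and $U'$ contain a chosen home node, a contradiction. The pigeonhole bound therefore gives
$$\kappa\le g+e+yy'+pq. \tag{12}$$

*Step 3: $yy'+pq\le C$.* By (11), $yy'+pq\le g+(y-p)(y'-q)$. We show that the right side is at most $C$.

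If $(y-p)(y'-q)\le0$, this follows from (8).

If $y>p$ and $y'>q$, then (11) gives $g\ge2pq$. As $a\ge y$ and $a'\ge y'$, the claim follows from (9).

Finally, let $y<p$ and $y'<q$. By (10) we have $y<\mu$, which forces $r_1\ge2$. Each of the $r_1$ classes in $B$ has weight at least $\mu-y\ge p-y$ in $A\setminus U$, and $A\setminus U$ consists of $r_1-1$ parts. The pigeonhole bound gives $e_A\ge(p-y)^2$. Similarly $e_{A'}\ge(q-y')^2$. Hence $e\ge(p-y)(q-y')$, and (8) applies.

Step 3, (8) and (12) give $\kappa\le2C$, contrary to our assumption. □

## 5 The Examples

One construction supplies all our examples. Fix positive weights $\beta_1,\dots,\beta_m$ and divide their indices into nonempty groups $K_1,\dots,K_{p+q}$, where $p\ge1$ and $q\ge0$. We call the first $p$ groups *folded* and the other $q$ groups *plain*. Let $D_a$ be the sum of $\beta_I\beta_J$ over the pairs $I<J$ in $K_a$.

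**Theorem 3.** *Suppose that $q\le1$ or that all plain groups are singletons. For every $\varepsilon>0$ there is a connected graph that has a cut of ratio 1 and index $2p+q-2$, and a partition $P$ with class weights $\beta_1,\dots,\beta_m$ and*
$$C(P)\le\frac12\sum_{a\le p}D_a+\sum_{a>p}D_a+\varepsilon .$$

*Proof.* Fix a small $\eta>0$ and then a much smaller $\delta>0$. The classes of $P$ are as follows.

- A class $I$ in a plain group is one node of weight $\beta_I$.
- A class $I$ in $K_1$ has two nodes $I^+$ and $I^-$, of weights $(1-\delta)\beta_I/2$ and $(1+\delta)\beta_I/2$ respectively.
- A class $I$ in any other folded group has two nodes $I^+$ and $I^-$, each of weight $\beta_I/2$.

A folded group $K_a$ gives two *columns* $U_a^\pm=\{I^\pm:I\in K_a\}$. A plain group gives one column $U_a$, made of its nodes. Order the $r=2p+q$ columns as
$$U_1^+,\dots,U_p^+,\ U_{p+1},\dots,U_{p+q},\ U_p^-,\dots,U_1^-.$$
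Let $Y_a$ be the set of nodes that belong to the groups with numbers greater than $a$. Inside each column put $c_{ij}=(1+\eta)d_id_j$. The only other edges are
$$c_{I^+I^-}=d_{I^+}\big(d(U_a^-)+d(Y_a)\big)\qquad(I\in K_a,\ a\le p).$$
As $\eta,\delta\to0$, the capacity $C(P)$ tends to $\frac12\sum_{a\le p}D_a+\sum_{a>p}D_a$.

The cut given by $A=U_1^+$ has ratio 1. Put $w_{ij}=c_{ij}-d_id_j$ and $\varphi(S)=w(S,V\setminus S)$. The two level systems of this cut have the set functions $T\mapsto\varphi(T)$ on $A$ and $T\mapsto\varphi(A\cup T)$ on $A'$.

*Claim 1. If $S$ is a union of columns and $A\subsetneq S\subsetneq V$, then $\varphi(S)<0$.*

Put $\sigma=d(Y_1\cap S)$ and $\sigma'=d(Y_1\setminus S)$. Suppose $S$ separates $U_a^+$ from $U_a^-$ for some $a\ge2$. Then it also separates each node of $Y_a$ from exactly one of these two columns, which have equal weight. All these separated pairs together have demand $d(U_a^+)(d(U_a^-)+d(Y_a))=c(U_a^+,U_a^-)$. Different $a$ give disjoint sets of pairs. So the edges inside $Y_1$ contribute at most $\sigma\sigma'$ to the cut.

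If $U_1^-\subseteq S$, then $\sigma'>0$ and $\varphi(S)\le\sigma\sigma'-d(S)\sigma'<0$. Otherwise $\sigma>0$. Writing $\omega_\pm=d(U_1^\pm)$, we then have
$$\varphi(S)\le\omega_+(\omega_-+\sigma+\sigma')+\sigma\sigma'-(\omega_++\sigma)(\omega_-+\sigma')=(\omega_+-\omega_-)\sigma<0.$$

*Claim 2. If $U$ is a column, $X$ is the union of the earlier columns, and $\emptyset\ne T\subsetneq U$, then $\varphi(X\cup T)>0$.*

By continuity it suffices to consider $\delta=0$. For a node $i$, let $\pi_i$ be its total $w$-weight to later columns minus its total $w$-weight to earlier columns. The choice of $c_{I^+I^-}$ gives $\pi_i=0$ on all folded columns. If $q=1$, symmetry gives $\pi_i=0$ on the plain column too.

Since $|U|\ge2$, the column $U$ is folded or is the only plain column. So $\pi$ vanishes on $U$, and either $X$ or its complement has no plain node. Hence $\varphi(X)=\pi(X)=-\pi(V\setminus X)=0$, and
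$$\varphi(X\cup T)=\varphi(X)+\pi(T)+w(T,U\setminus T)=\eta\,d(T)\,d(U\setminus T)>0.$$

We can now find the index. By Claim 2, the complex on $A$ is empty, so that system has order 1. If $r=2$, the same holds on $A'$.

If $r\ge3$, Claim 1 shows that the complex on $A'$ contains all chains of nonempty proper unions of its $r-1$ columns. These chains triangulate a sphere of dimension $r-3$. One top face of the sphere is the chain of initial segments of the column order. By Claim 2, this face lies in no larger face of the complex. So the fundamental cycle of the sphere is not a boundary, and the system has order $r-1$. By Lemma 1, the cut has index $r-2$.

To make the graph connected, replace each $c_{ij}$ by $(c_{ij}+\theta d_id_j)/(1+\theta)$ for a small $\theta>0$. This replaces $R$ by $(R+\theta)/(1+\theta)$ and changes no descent cone. □

If the $\beta_I$ are rational, the examples can be given unit node weights. Take $\delta$ rational and scale the weights to integers. Replace each node by a clique of unit nodes with very large capacities, and attach its edges to one of them. A set that splits a clique has $\varphi>0$, so the complexes do not change. This is the substitution used in [7].

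**Corollary 1.** *For every $k\ge0$ and every choice of $k+2$ positive class weights, the constant 2 in Theorem 2 is best possible for cuts of index $k$.*

*Proof.* Let the two lightest classes form the only folded group, and let the other $k$ classes be plain singletons. □

The number of levels cannot be ignored either. Take $p=q=1$ and $\delta=\theta=0$, and let $x$ be feasible, constant on each of the three columns, and decreasing along their order. The calculation in Claim 2 shows that $x$ is a local minimum of value 1. Yet the plain column defines a cut of ratio 0.

## 6 Consequences

### 6.1 Balanced Partitions

Let $\Gamma_k(m)$ be the supremum of $F(x)/R(P)$ over all connected graphs, cuts $x$ of index $k$, and partitions $P$ into $m\ge2$ classes of equal weight. The theorem and example of [7] say that $\Gamma_0(2)=2$.

Write $m=n_1+\dots+n_{k+2}$ with integers that are as equal as possible. Put $\tau=\sum_l\binom{n_l}{2}$, which equals $\tau_{k+2}(1,\dots,1)$.

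**Corollary 2.** *Let $k\ge0$.*

1. *If $m\le k+1$, then $\Gamma_k(m)=\infty$.*
2. *$\Gamma_k(k+2)=(k+1)(k+2)$.*
3. *If $m>k+2$, then $\frac23\binom m2/\tau\le\Gamma_k(m)\le\binom m2/\tau$.*
4. *$\lim_{m\to\infty}\Gamma_k(m)=k+2$.*

*Proof.* For part 1, use Theorem 3 with $k+1$ singleton groups, one of them folded. Then $C(P)$ is arbitrarily small. Choose the weights so that the classes can be merged into $m$ classes of equal weight.

Part 2 follows from Theorem 2 and Corollary 1. The upper bound in part 3 is Theorem 1.

For the lower bound, take all $\beta_I=1$ and pair up the numbers $n_l$. Match a number equal to 1 with a larger number for as long as both kinds remain. If only ones remain, leave them unmatched. Otherwise match the remaining numbers arbitrarily, leaving at most one unmatched. At least one pair is formed.

Each pair $n\le n'$ gives a folded group of size $n+n'$, and each unmatched number gives a plain group of that size. Theorem 3 applies. Since $n'\in\{n,n+1\}$ and $n'\ge2$, we have
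$$\frac12\binom{n+n'}2=\binom n2+\binom{n'}2+\frac n2,\qquad n\le\binom n2+\binom{n'}2 .$$
Thus $C(P)\le\tau+\min(\tau/2,\,m/4)+\varepsilon$. This proves part 3. It also proves part 4, because $\tau\sim m^2/(2k+4)$. □

### 6.2 Variational Eigenvalues

Let $\nu_\ell$ be the infimum of $\max F$ over the compact symmetric feasible sets of Krasnoselskii genus at least $\ell$. Then $\nu_1$ is the minimum ratio. For a quadratic Rayleigh quotient, a nondegenerate critical point of index $k$ has value exactly $\nu_{k+1}$. In problem (1), a cut of index 0 has value at most $2\nu_1$. One might therefore expect a cut of index $k$ to be within a constant factor of $\nu_{k+1}$. This fails for every positive index.

**Corollary 3.** *For all $k\ge1$, $\ell\ge1$ and $M>0$ there is a connected graph with unit node weights and weighted edges in which a cut of index $k$ has ratio greater than $M\nu_\ell$.*

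*Proof.* Take one folded group of $\ell$ classes, each of a small rational weight $\beta$, and $k$ plain singletons of weight 1. Theorem 3 gives a cut of index $k$ and ratio 1, with $C(P)\le\ell^2\beta^2$. Every cut that splits no class has demand at least $\beta$, and hence ratio at most $\ell^2\beta$.

The values $F(x)$ and $H(x)$ are the same positive combination of the capacities and of the demands of the threshold cuts of $x$. So $F\le\ell^2\beta$ on the feasible vectors that are constant on the classes. These vectors form a sphere of genus $\ell+k-1\ge\ell$, and thus $\nu_\ell\le\ell^2\beta$. After the passage to unit node weights, the same argument applies with all these ratios scaled by a common factor. □

### 6.3 Planar Graphs

Theorem 1 can also be read as a lower bound on the index. In a graph with small separators, a cut of large ratio cannot have small index.

**Corollary 4.** *In a planar graph with $n$ nodes, bounded degree, and unit weights and capacities, a cut of index $k$ has ratio $O\big(((k+2)/n)^{3/2}\big)$.*

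*Proof.* Put $r=k+2$. Every cut has ratio $O(1/n)$, so we may assume that $r\le n/2$. Lipton and Tarjan [9] show that, for $0<\gamma\le1$, one can remove $O(\sqrt{n/\gamma})$ nodes from a planar graph so that every remaining component has at most $\gamma n$ nodes.

Take $\gamma=1/(2r)$. Let $P$ consist of the components and of the removed nodes as singletons. Then $C(P)=O(\sqrt{nr})$ and $\sum_I\beta_I^2\le n^2/(2r)$. By Theorem 1, the ratio of the cut is at most $4rC(P)/n^2$. □

## 7 Conclusions and Open Problems

Freivalds's factor 2 is the first case of an inequality that holds, with the same optimal constant, for cuts of every index. A cut of index $k$ must be compared with partitions into at least $k+2$ classes. For $k\ge1$, neither fewer classes nor a fixed variational eigenvalue gives a constant-factor bound.

Several questions remain. For $k\ge1$ and $m>k+2$ we have determined $\Gamma_k(m)$ only within a factor of $3/2$. Our examples use weighted edges, and we do not know the best constants for graphs of bounded degree with unit capacities. We also do not know whether the dependence on $k$ in Corollary 4 is optimal.
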